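# A Direct Proof of the PAC-Bayes Bounds for a Tuned Distribution Dependent Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a shorter proof of the bounds of Oneto, Ridella and Anguita [1] on the risk of the Gibbs Classifier, when the parameter of a distribution dependent Boltzmann prior is selected from the data. The known proof applies the PAC-Bayes theorem twice and, in between, controls the divergence between posterior and prior through Pinsker's inequality and a quadratic inequality. We show that one change of measure is enough, if it is applied to a function in which the Boltzmann factor cancels. The divergence never has to be estimated, and the constants come out slightly smaller.

## 1 Introduction

Many learning algorithms return a distribution over classifiers instead of a single one [2]. The PAC-Bayes theory [3, 4, 5] assesses such a distribution, called the posterior, through the Gibbs Classifier (GC), which labels each new input with a fresh draw from it. The resulting bounds depend on the Kullback-Leibler Divergence (KLD) between the posterior and a prior that is independent of the sample.

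The KLD can be large, and Catoni [6] proposed to reduce it with a Boltzmann prior built on the true risk. Lever et al. [7] bounded the KLD between this prior and its empirical version. Oneto et al. [1] sharpened that estimate and showed that the inverse temperature can be selected from the data. Later analyses of the same posterior use differential privacy or stability [8, 9], concentration of the log-density [10], or the volume of the classifiers with small empirical risk [11]. Their complexity terms either have larger constants or are of a different kind, so they do not recover the result of [1]. The simplest proof of that result known to us is the original one.

In Section 2 we recall the result and how it was obtained. In Section 3 we prove the risk bounds for a fixed temperature without estimating the KLD. In Section 4 we deduce the full statement of [1], and in Section 5 we compare the two proofs.

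## 2 Known Results

Let $\mathcal{D}_n=\{Z_1,\dots,Z_n\}$ be an i.i.d. sample and let $\mathcal{F}$ be a set of functions. For a measurable loss $\ell(f,Z)\in[0,1]$, write
$$L^\ell(f)=\mathbb{E}_Z\,\ell(f,Z),\qquad \widehat L^\ell(f)=\frac1n\sum_{i=1}^n\ell(f,Z_i).$$
The symbols $\mathbb{P}$ and $\mathbb{E}$ refer to the sample, while $\mathbb{E}_Q$ is the average over $f\sim Q$. The GC has risk $L^\ell(G_Q)=\mathbb{E}_QL^\ell$ and empirical risk $\widehat L^\ell(G_Q)=\mathbb{E}_Q\widehat L^\ell$. We denote the KLD by $\mathtt{KL}[Q\|P]$, and we put
$$\mathtt{kl}[u\|v]=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v},\qquad \xi_n=\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}.$$
The function $\mathtt{kl}$ is jointly convex, and $\xi_n\ge2$.

Let $\ell'$ be a second $[0,1]$-valued loss, possibly equal to $\ell$. For $\gamma\ge0$, the prior $P=P^\gamma$ and the posterior $Q=Q^\gamma$ have densities
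$$p(f)\propto e^{-\gamma L^{\ell'}(f)},\qquad q(f)\propto e^{-\gamma\widehat L^{\ell'}(f)}$$
with respect to a fixed finite measure on $\mathcal{F}$. The quantity to be bounded is
$$K_\gamma=n\,\mathtt{kl}\big[\widehat L^\ell(G_{Q^\gamma})\,\big\|\,L^\ell(G_{Q^\gamma})\big].$$
For $\delta\in(0,1)$, the complexity terms used in [1] are
$$\mathtt{KL}_1=\frac{\gamma^2}{n}+\gamma\sqrt{\frac{2\ln[\xi_n/\delta]}{n}},$$
$$\mathtt{KL}_2=\gamma\sqrt{\frac{\gamma\sqrt{2\ln[1/\delta]/n}}{4n}+\frac{\ln[\xi_n/\delta]}{2n}+\frac{\gamma^2}{16n^2}}+\gamma\sqrt{\frac{\ln[1/\delta]}{2n}}+\frac{\gamma^2}{4n}.$$
We can now state the result that we are going to prove.

**Theorem 1** ([1, Theorem 5]). *Let $\Gamma=\{\gamma_1,\dots,\gamma_m\}\subset[0,\infty)$ be fixed in advance. Then:*

1. $\mathbb{P}\{\exists\gamma\in\Gamma: K_\gamma\ge\mathtt{KL}_1+\ln[\xi_n/\delta]\}\le3m\delta$,
2. $\mathbb{P}\{\exists\gamma\in\Gamma: K_\gamma\ge\mathtt{KL}_2+\ln[\xi_n/\delta]\}\le3m\delta$.

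*If $\ell'=\ell$, then also:*

3. $\mathbb{P}\big\{\exists\gamma\in\Gamma: K_\gamma\ge\gamma|L^\ell(G_{Q^\gamma})-\widehat L^\ell(G_{Q^\gamma})|+\gamma\sqrt{\ln[1/\delta]/(2n)}+\ln[\xi_n/\delta]\big\}\le2m\delta$.

The proof of items 1 and 2 in [1, 7] has four stages. First, the KLD is bounded by the generalisation gaps of $Q$ and $P$. Second, the gap of $Q$ is bounded in terms of the KLD again, through the PAC-Bayes theorem for $\ell'$ and Pinsker's inequality. Third, the resulting quadratic inequality is solved. Fourth, the solution is inserted in the PAC-Bayes theorem for $\ell$.

We will need only the following classical facts about a single empirical mean.

**Theorem 2** ([12, 4]). *Let $\hat\theta$ be the average of $n$ i.i.d. variables with values in $[0,1]$ and mean $\theta$. Then, for $\lambda\in\mathbb{R}$ and $s>0$,*
$$\mathbb{E}\,e^{\lambda\sqrt{2n}(\theta-\hat\theta)}\le e^{\lambda^2/4},\qquad \mathbb{P}\{\sqrt{2n}(\hat\theta-\theta)\ge s\}\le e^{-s^2},\qquad \mathbb{E}\,e^{n\,\mathtt{kl}[\hat\theta\|\theta]}\le\xi_n.$$

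*Proof.* The first two statements are Hoeffding's lemma and inequality [12]. For the third we recall the argument of [4]. The case $\theta\in\{0,1\}$ is trivial. Otherwise, replace each variable $x_i$, independently, by a Bernoulli variable with conditional mean $x_i$. Since $u\mapsto e^{n\,\mathtt{kl}[u\|\theta]}$ is convex, the expectation does not decrease, and it becomes $\sum_k\binom nk\theta^k(1-\theta)^{n-k}e^{n\,\mathtt{kl}[k/n\|\theta]}=\xi_n$. □

## 3 Shortening the Proof of the Risk Bound

In this section $\gamma$ is fixed. We set
$$b=\frac{\gamma}{\sqrt{2n}},\qquad s=\sqrt{\ln[1/\delta]},\qquad r=b+s,\qquad \Delta(f)=\sqrt{2n}\,\big[L^{\ell'}(f)-\widehat L^{\ell'}(f)\big],$$
so that $q/p=e^{b\Delta}/\mathbb{E}_Pe^{b\Delta}$. Passing from $P$ to $Q$ therefore costs a term $b\Delta$. The idea is to apply the change of measure to a function that already contains this term.

**Theorem 3.** *Each of the following inequalities holds with probability at least $1-2\delta$:*
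$$\text{(a)}\quad K_\gamma<b\,\mathbb{E}_Q\Delta+bs+s^2+\ln\xi_n,\qquad\qquad\text{(b)}\quad K_\gamma<(b+s)^2+\ln\xi_n.$$

*Proof.* Let $V$ be a measurable function of $f$ and $\mathcal{D}_n$, bounded from below. Call it *admissible* if $\mathbb{E}\,e^{V(f)}\le1$ for every fixed $f$. For an admissible $V$, with probability at least $1-2\delta$,
$$\begin{aligned}\mathbb{E}_Q[V-b\Delta]&\le\ln\mathbb{E}_Qe^{V-b\Delta}=\ln\mathbb{E}_Pe^{V}-\ln\mathbb{E}_Pe^{b\Delta}\\&\le\ln\mathbb{E}_Pe^{V}-b\,\mathbb{E}_P\Delta\;<\;s^2+bs=rs.\end{aligned}\tag{1}$$
The first two inequalities are Jensen's. The last one holds because $P$ does not depend on the sample. Indeed $\mathbb{E}\,\mathbb{E}_Pe^V\le1$, so Markov's inequality gives $\ln\mathbb{E}_Pe^V<s^2$ except with probability at most $\delta$. Likewise, Hoeffding's inequality for the i.i.d. variables $\mathbb{E}_P\,\ell'(f,Z_i)$ gives $-\mathbb{E}_P\Delta<s$ except with probability at most $\delta$.

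By Theorem 2, the functions
$$U(f)=n\,\mathtt{kl}[\widehat L^\ell(f)\|L^\ell(f)]-\ln\xi_n,\qquad W(f)=2r\Delta(f)-r^2$$
are admissible. So are their convex combinations, since the exponential is convex. Moreover $K_\gamma\le\mathbb{E}_QU+\ln\xi_n$, since $\mathtt{kl}$ is convex.

Taking $V=U$ in Eq. (1) gives (a). For (b), take $V=(1-\alpha)U+\alpha W$ with $\alpha=b/(2r)\in[0,1/2)$. Then $\alpha W=b\Delta-br/2$, so $\Delta$ cancels and Eq. (1) reads
$$(1-\alpha)\,\mathbb{E}_QU<rs+\frac{br}{2}=(1-\alpha)\,r^2.$$
Hence $\mathbb{E}_QU<r^2$, which gives (b). □

Theorem 3 of [1] also states a bound on the KLD itself. We do not need it for Theorem 1, but it follows from the remaining natural choice of $V$. Define
$$\mathtt{KL}_0=b^2+2bs=\frac{\gamma^2}{2n}+\gamma\sqrt{\frac{2\ln[1/\delta]}{n}}.$$

**Theorem 4.** *If $\gamma>0$, then $\mathbb{P}\{\mathtt{KL}[Q\|P]\ge\mathtt{KL}_0\}\le2\delta$. (If $\gamma=0$, then $Q=P$.)*

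*Proof.* Take $V=W$. Since $2r-b=r+s$, Eq. (1) reads $(r+s)\,\mathbb{E}_Q\Delta<(r+s)\,r$. On the same event $-\mathbb{E}_P\Delta<s$, and therefore
$$\mathtt{KL}[Q\|P]=b\,\mathbb{E}_Q\Delta-\ln\mathbb{E}_Pe^{b\Delta}\le b\,\mathbb{E}_Q\Delta-b\,\mathbb{E}_P\Delta<br+bs=\mathtt{KL}_0.\qquad\square$$

## 4 Selecting the Prior from the Sample

We now let $\gamma$ range over $\Gamma$ and compare the constants.

**Theorem 5.** *For any two $[0,1]$-valued losses $\ell$ and $\ell'$:*

1. $\mathbb{P}\{\exists\gamma\in\Gamma:K_\gamma\ge\mathtt{KL}_0+\ln[\xi_n/\delta]\}\le2m\delta$,
2. $\mathbb{P}\big\{\exists\gamma\in\Gamma:K_\gamma\ge\gamma[L^{\ell'}(G_{Q^\gamma})-\widehat L^{\ell'}(G_{Q^\gamma})]+\gamma\sqrt{\ln[1/\delta]/(2n)}+\ln[\xi_n/\delta]\big\}\le2m\delta$.

*Moreover $\mathtt{KL}_0\le\mathtt{KL}_2\le\mathtt{KL}_1$.*

*Proof.* For a single $\gamma$, the two events are the failures of (b) and (a) in Theorem 3. Summing their probabilities over $\Gamma$ gives the two bounds.

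For the comparison, let $\sigma=\sqrt{s^2+\ln\xi_n}\ge s$. Substituting $\gamma=b\sqrt{2n}$ in the definitions gives
$$\mathtt{KL}_1=2b^2+2b\sigma,\qquad\mathtt{KL}_2=b\sqrt{b^2/4+bs+\sigma^2}+bs+b^2/2.$$
The square root lies between $b/2+s$ and $b/2+\sigma$. Hence $b^2+2bs\le\mathtt{KL}_2\le b^2+2b\sigma\le\mathtt{KL}_1$. □

The first bound of Theorem 5 implies items 1 and 2 of Theorem 1. The second, with $\ell'=\ell$, implies item 3, because a number is at most its absolute value. **This proves Theorem 1.** The case $m=1$, together with Theorem 4, also gives Theorems 2, 3 and 4 of [1].

Replacing $\delta$ by $\delta/(2m)$ yields a compact form of the tuned bound. With probability at least $1-\delta$, for every $\gamma\in\Gamma$,
$$\mathtt{kl}\big[\widehat L^\ell(G_{Q^\gamma})\,\big\|\,L^\ell(G_{Q^\gamma})\big]<\frac1n\left[\left(\frac{\gamma}{\sqrt{2n}}+\sqrt{\ln\frac{2m}{\delta}}\right)^2+\ln\xi_n\right].\tag{2}$$
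For a grid of $m=\xi_n^\eta$ points this implies Eq. (3) of [1], and the same substitution in the second bound gives Eq. (4) of [1].

## 5 Discussion

The table compares the two proofs of the bound with $\mathtt{KL}_2$, for one value of $\gamma$. Both rest on the facts in Theorem 2, the last of which enters [1] through the PAC-Bayes theorem.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Changes of measure | two, inside the cited PAC-Bayes theorem | one, written out in Eq. (1) |
| Estimate of the KLD | needed | not needed |
| Pinsker's inequality | needed | not needed |
| Quadratic inequality to solve | one | none |
| Exceptional events | three | two |

The shorter route also removes $\xi_n$ from the complexity term, which becomes $\mathtt{KL}_0$, and lowers the failure probability from $3m\delta$ to $2m\delta$.

The individual tools are not new. The first line of Eq. (1) is the usual PAC-Bayes change of measure [5, 9], written for an explicit Boltzmann density as in [6, 11]. Applying Jensen's inequality to the normalising constant comes from [6, 7], and following it with Hoeffding's inequality comes from [1]. In particular, the choice $V=U$ is essentially the argument of [1] for item 3 with the PAC-Bayes theorem unfolded, and we claim no simplification of that item taken alone. Combining exponential moment bounds by convexity is standard [13, 14], and [10] uses the related Cauchy-Schwarz inequality to separate a test function from the Boltzmann density. Absorbing the Boltzmann term in a linear deviation inequality is in the spirit of Catoni's localisation [6].

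What we add is the choice $V=(1-\alpha)U+\alpha W$, with the weight that cancels the Boltzmann term exactly. It replaces the four-stage argument for items 1 and 2 with one substitution, so that all three bounds of Theorem 1 follow from the same inequality.

## References

[1] L. Oneto, S. Ridella, and D. Anguita. Tuning the distribution dependent prior in the PAC-Bayes framework based on empirical data. In *ESANN*, 2016.

[2] P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *JMLR*, 16:787–860, 2015.

[3] D. A. McAllester. Some PAC-Bayesian theorems. In *Computational Learning Theory*, 1998.

[4] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

[5] P. Germain, A. Lacasse, F. Laviolette, and M. Marchand. PAC-Bayesian learning of linear classifiers. In *ICML*, 2009.

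[6] O. Catoni. *PAC-Bayesian Supervised Classification.* Institute of Mathematical Statistics, 2007.

[7] G. Lever, F. Laviolette, and J. Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science*, 473:4–28, 2013.

[8] G. K. Dziugaite and D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. In *NeurIPS*, 2018.

[9] O. Rivasplata, I. Kuzborskij, C. Szepesvári, and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. In *NeurIPS*, 2020.

[10] A. Maurer. Generalization of Hamiltonian algorithms. In *NeurIPS*, 2024.

[11] A. Maurer. Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071, 2025.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[13] Z. Mhammedi, P. D. Grünwald, and B. Guedj. PAC-Bayes un-expected Bernstein inequality. In *NeurIPS*, 2019.

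[14] P. D. Grünwald, M. F. Pérez-Ortiz, and Z. Mhammedi. Exponential stochastic inequality. arXiv:2304.14217, 2023.
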